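# On Barlow Twins as a Power Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe the whole training trajectory of linearized Barlow Twins from small initialization, with no assumption on eigengaps. We find that gradient flow from scale $\alpha$ effectively applies $\log(1/\alpha)$ steps of power iteration to its initial weights and then grows the singular directions of the result in order. Our closed-form approximation holds uniformly in time. Its error is $1/\log(1/\alpha)$ up to polylogarithmic factors, and this rate is attained. For a fixed spectrum we also prove the approximation conjectured by Simon et al. (2023), with the optimal exponent and with repeated eigenvalues allowed. On power-law spectra with $d$ embedding dimensions, however, their approximation fails throughout the range $\log^7 d\ll\log(1/\alpha)\ll d$, where ours is accurate.

## 1. Introduction

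Joint embedding methods for self-supervised learning (SSL) often build their embeddings a few dimensions at a time. Simon et al. (2023) explained this with a linear model of Barlow Twins (Zbontar et al., 2021). Their main result, "Trajectory from generic small initialization," concerns a feature cross-correlation matrix $\Gamma$ with distinct top eigenvalues. It says that, as the initialization scale $\alpha$ vanishes, training follows an *aligned* solution which learns the top eigenvectors of $\Gamma$ in turn. They give an informal derivation and conjecture that it can be made rigorous.

We prove this conjecture and give a more general solution that needs no separation between eigenvalues. Our contributions are the following.

- We approximate the trajectory in closed form for arbitrary spectra, uniformly in time. The error bound involves no eigengap and is polylogarithmic in the conditioning of the problem (Theorem 1).
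- We show that polynomially small initialization already gives zero loss and a gap-free PCA guarantee (Theorem 2).
- We prove the aligned approximation for every fixed spectrum, including spectra with ties, at a polynomial rate in $\alpha$ (Theorem 3).
- We show that these rates are tight up to logarithmic factors, and that the aligned approximation fails on power-law spectra at scales where ours holds (Propositions 4 and 5).

### 1.1. Motivation

Fixing $\Gamma$ and sending $\alpha\to0$ hides how small $\alpha$ must be. Two modes with relative gap $\delta$ separate only when $\alpha^\delta\ll1$. If $\gamma_j=j^{-a}$, the relative gap at the $d$-th mode is of order $1/d$, so $\alpha$ must be exponentially small in $d$. Barlow Twins is used with thousands of embedding dimensions, so we would like a theory that allows neighboring modes to stay mixed.

## 2. Related works

**Dynamics of Barlow Twins.** The model, the aligned solution and its construction by QR factorization are due to Simon et al. (2023). Their informal derivation also predicts the exponent in Theorem 3. Fleissner et al. (2025) study the constancy of the neural tangent kernel under this loss. They also show that the linear model's loss decays exponentially when the initial embedding cross-correlation has spectrum in $(0,1)$, without determining the trajectory. Theorem 2 uses the same evolution equation for the cross-correlation and needs no initial positivity.

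**Incremental learning in matrix factorization.** Stöger and Soltanolkotabi (2021) compare the early phase of training with the power method. Li et al. (2021) and Jin et al. (2023) study the subsequent growth in rank. Min and Vidal (2025) obtain quantitative results for distinct eigenvalues, and Martin et al. (2026) find a moving spectral front in a high-dimensional limit. The last two works rely on the exact Riccati solution available for Oja-type flows (Yan et al., 1994).

That solution does not cover our problem. In suitable coordinates Oja's flow is $\dot X=X\Gamma(I-X^\top X)$, whereas Barlow Twins gives $\dot X=X(I-X^\top X)\Gamma$. The former keeps rotating toward the top eigenspace. The latter stops at any matrix with orthonormal rows, so its endpoint depends on $\alpha$.

**Gap-free numerical linear algebra.** Randomized subspace iteration has guarantees that do not involve eigengaps (Halko et al., 2011; Musco and Musco, 2015). The form of the guarantee in Theorem 2 follows Allen-Zhu and Li (2017).

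## 3. Preliminaries

Given positive pairs $x_i,x_i'\in\mathbb R^m$, let
$$\Gamma=\frac1{2n}\sum_{i=1}^n(x_ix_i'^\top+x_i'x_i^\top).$$
Its eigenvalues $\gamma_1\ge\dots\ge\gamma_m$ may have either sign, and $\Gamma_+$ denotes its positive part. The model $f(x)=Wx$, with $W\in\mathbb R^{d\times m}$, has cross-correlation $C=W\Gamma W^\top$ and loss $\|C-I\|_F^2$. Gradient flow reads
$$\dot W=4(I-W\Gamma W^\top)W\Gamma,\qquad W(0)=\alpha\tilde W_0. \tag{1}$$

We write $\|\cdot\|$ for the operator norm. By rescaling we may take $\|\Gamma\|\le1$ and $\|\tilde W_0\|_F\le1$. Let the columns of $V_d$ be orthonormal eigenvectors for $\gamma_1,\dots,\gamma_d$. Our only assumption is that, for some $\kappa\ge2$,
$$\gamma_d\ge1/\kappa,\qquad \sigma_{\min}(\tilde W_0V_d)\ge1/\kappa. \tag{2}$$
Such a $\kappa$ exists whenever $\gamma_d>0$ and $\tilde W_0V_d$ is invertible, both of which Simon et al. assume. Throughout,
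$$L=\log(1/\alpha),\qquad K=\kappa L,\qquad \ell=\log K,$$
we take $L\ge 2$, and $c_0$ is a sufficiently large absolute constant.

## 4. Solving the dynamics without eigengaps

### 4.1. The power trajectory

Mode $j$ initially grows like $\alpha e^{4\gamma_jt}$, so the modes being learned at time $t$ have $4\gamma_jt\approx L$. Near that point,
$$\alpha e^{4\gamma_jt}\approx(4\gamma_jt/L)^L.$$
On the right-hand side, the ratios between modes do not depend on time. This suggests the following definition.

**Definition (Power trajectory).** Let
$$\hat W(t)=(I+Y\Gamma Y^\top)^{-1/2}\,Y,\qquad Y=\tilde W_0\,(4t\,\Gamma_+/L)^{L}. \tag{3}$$

Equivalently, take the singular value decomposition $\tilde W_0\Gamma_+^{L+1/2}=\sum_{j\le d}\sigma_ju_jv_j^\top$ and put $\tau_j=\frac L4\sigma_j^{-1/L}$. Then
$$\hat W(t)\,\Gamma_+^{1/2}=\sum_{j=1}^d\frac{u_jv_j^\top}{\sqrt{1+(\tau_j/t)^{2L}}}. \tag{4}$$
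The singular vectors are fixed, and the $j$-th singular value switches on at time $\tau_j$.

### 4.2. The case of an arbitrary spectrum

Our main result is that gradient flow follows the power trajectory.

**Theorem 1 (Gap-free trajectory).** *If $L\ge c_0\log^7(\kappa L)$, then*
$$\sup_{t\ge0}\big\|(W(t)-\hat W(t))\,|\Gamma|^{1/2}\big\|\le c_0\,\frac{\log^6(\kappa L)}{L}.$$

The proof is in Appendix B. Every learned direction has size one in this norm, so the bound controls all $d$ directions at once, including their orientation in embedding space. The dimensions enter only through $\kappa$.

By Weyl's inequality, the eigenvalues of $C(t)$ satisfy, uniformly in $j$ and $t$,
$$\lambda_j(C(t))=\frac1{1+(\tau_j/t)^{2L}}+O(\ell^6/L).$$
Assumption (2) gives $\kappa^{-1}\gamma_j^{L+1/2}\le\sigma_j\le\gamma_j^{L+1/2}$, and hence $1\le4\gamma_j\tau_j/L\le\kappa^{3/(2L)}$. Thus the step times are governed by the eigenvalues of $\Gamma$ even when the learned directions are far from its eigenvectors.

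A coarser description holds as soon as $\alpha$ is polynomially small in $\kappa$.

**Theorem 2 (Gap-free PCA).** *If $L\ge c_0\log(\kappa L)$, then $W(t)$ converges, and*
$$\|I-C(t)\|\le K^{19}e^{-(4\gamma_dt-L)/2}\qquad\text{for }t\ge L/(4\gamma_d).$$
*For every $\delta\in[0,1]$, the spectral projector $\Pi$ of $\Gamma$ onto eigenvalues at most $(1-\delta)\gamma_d$ satisfies*
$$\sup_{t\ge0}\|W(t)\Pi\|_F\le K^{38}\alpha^\delta.$$

The proof is in Appendix A.

### 4.3. The case of a fixed spectrum

Let $\mu_1>\dots>\mu_q$ be the distinct values among $\gamma_1,\dots,\gamma_d$, and let $\Pi_k$ project onto the full $\mu_k$-eigenspace. Let $\mu_{q+1}$ be the next positive eigenvalue, or zero if there is none.

**Definition (Aligned solution).** Let $P_k$ project onto the orthogonal complement of the range of $\tilde W_0(\Pi_1+\dots+\Pi_{k-1})$. The aligned solution $W^*$ solves (1) from
$$W^*(0)=\alpha\sum_{k\le q}P_k\tilde W_0\Pi_k.$$

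The summands have orthogonal ranges and evolve independently, in closed form. For simple eigenvalues the construction is Gram–Schmidt, so $W^*$ is exactly the QR-aligned solution of Simon et al.

**Theorem 3 (Aligned trajectory).** *Fix $\Gamma$ and $\tilde W_0$ satisfying (2), and let $\delta=\min_{k\le q}(1-\mu_{k+1}/\mu_k)$. As $\alpha\to0$,*
$$\sup_{t\ge0}\|W(t)-W^*(t)\|_F\le L^{O(1)}\alpha^{\delta},$$
*where the implied constant may depend on $\Gamma$ and $\tilde W_0$.*

This proves their conjecture, uniformly in time. The proof is in Appendix C.

### 4.4. Sharpness

**Proposition 4 (Lower bounds).** *Let $d=1$, $\Gamma=\operatorname{diag}(1,\gamma)$ and $\tilde W_0=(1,1)/\sqrt2$, so that (2) holds with $\kappa=2$.*

*(a) For fixed $\gamma\in(0,1)$, the second entry of $W(\infty)$ is $\Theta(\alpha^{1-\gamma})$. Hence the exponents of $\alpha$ in Theorems 2 and 3 are optimal.*

*(b) For $\gamma=1-1/L$, we have $\|(W(\infty)-\hat W(\infty))\Gamma^{1/2}\|=\Theta(1/L)$.*

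*Proof.* The solution is $W=\frac{\alpha}{\sqrt2}(e^\theta,e^{\gamma\theta})$, where $\theta$ increases to the root of $e^{2\theta}+\gamma e^{2\gamma\theta}=2e^{2L}$. This root is $L+O(1)$, which gives (a).

In case (b) the root is $L+c+o(1)$, with $c=\frac12\log\frac2{1+e^{-2}}<\frac12$. The logarithm of the ratio of the second entry to the first is therefore $-1-(c+o(1))/L$. For $\hat W$ it is $L\log(1-1/L)=-1-(\frac12+o(1))/L$. After multiplication by $\Gamma^{1/2}$, both limits are unit vectors with positive entries, so they are $\Theta(1/L)$ apart. ∎

Following Simon et al., call $W$ *top spectral* if $W=U\operatorname{diag}(\gamma_1,\dots,\gamma_d)^{-1/2}V_d^\top$ with $U$ orthogonal. For simple spectra, $W^*(\infty)$ has this form.

**Proposition 5 (Power-law spectra).** *Fix $a>0$ and $b>1$. Let $\gamma_j=j^{-a}$ and $2d\le m\le d^b$, and let $\tilde W_0$ be a standard Gaussian matrix scaled to unit Frobenius norm. Suppose $d\to\infty$ with $L/\log^7d\to\infty$ and $L/d\to0$. With probability tending to one, the error in Theorem 1 is $o(1)$, while*
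$$\|(W(\infty)-W_{\rm top})\Gamma^{1/2}\|\ge1/6\qquad\text{for every top spectral }W_{\rm top}.$$

*Proof.* In a $d\times d$ Gaussian matrix, the distance from each column to the span of the others is distributed as $|N(0,1)|$. With probability tending to one, all these distances exceed $d^{-3/2}$, and then the least singular value is at least $d^{-2}$. So we may take $\kappa=d^{O(1)}$, and Theorem 1 gives the first claim.

In particular, for $X=W(\infty)\Gamma^{1/2}$, the matrix $X^\top X$ is within $o(1)$ of the projector onto the row space of $\tilde W_0\Gamma^{L+1/2}$.

Work in the eigenbasis, fix $r$, and replace the weights $\gamma_j^{L+1/2}$ for $d\le j<d+r$ by $\gamma_d^{L+1/2}$. Since $L=o(d)$, this multiplies the matrix on the right by $I+o(1)$, so the projector moves by $o(1)$. The new projector $P$ has a law invariant under permutations of these $r$ coordinates.

The $r$ coordinate projectors onto $\{1,\dots,d-1,j\}$ are at mutual distance one. The events that $P$ is at distance less than $1/2$ from each are therefore disjoint and equally likely. Consequently
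$$\Pr\big(\|X^\top X-V_dV_d^\top\|<1/3\big)\le1/r+o(1).$$
Since $r$ is arbitrary and $\|X\|=\|W_{\rm top}\Gamma^{1/2}\|=1$, the second claim follows. ∎

## 5. Implications for kernel machines

Let $f(x)=W\phi(x)$, with kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$. Training changes only the restriction of $W$ to the span of the training features. This span is finite-dimensional, and our theorems apply to the restriction. Multiplying $W$ by $\Gamma$ applies the operator
$$(\mathcal Tf)(x)=\frac1{2n}\sum_i\big(f(x_i)\,k(x_i',x)+f(x_i')\,k(x_i,x)\big).$$

**SSL as kernel subspace iteration.** Up to the error in Theorem 1, the final embedding is obtained by applying $\mathcal T_+^{\,L}$ to the initial embedding and normalizing its cross-correlation to the identity. Kernel PCA is the limit of infinitely many iterations.

**Initialization sets the spectral resolution.** The weight of mode $j$ relative to mode $i$ is multiplied by $(\gamma_j/\gamma_i)^L$. Modes whose relative gap is much smaller than $1/L$ therefore receive essentially the same amplification.

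## 6. Conclusions

We have shown that linearized Barlow Twins learns the singular directions of a finite power iterate, whatever the spacing of the spectrum. The aligned solution emerges once $\alpha$ is small enough to resolve the individual eigenvalues.

Our results concern gradient flow on the linear model with the simplified loss of Simon et al. The absolute constants are large and have not been optimized. For bounded $\kappa$, a factor $\log^6L$ remains between Theorem 1 and its lower bound.

## References

- Alekseev, V. M. (1961). An estimate for the perturbations of the solutions of ordinary differential equations. *Vestnik Moskov. Univ.*
- Allen-Zhu, Z., Li, Y. (2017). First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. *FOCS*.
- Fleissner, M., Anil, G. G., Ghoshdastidar, D. (2025). Infinite width limits of self supervised neural networks. *AISTATS*. arXiv:2411.11176.
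- Halko, N., Martinsson, P.-G., Tropp, J. (2011). Finding structure with randomness. *SIAM Review*.
- Jin, J., Li, Z., Lyu, K., Du, S., Lee, J. (2023). Understanding incremental learning of gradient descent. *ICML*.
- Kwapień, S., Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.*
- Li, Z., Luo, Y., Lyu, K. (2021). Towards resolving the implicit bias of gradient descent for matrix factorization. *ICLR*.
- Martin, S., Bach, F., Biroli, G. (2026). Silent alignment in two-layer linear networks: a high-dimensional perspective. arXiv:2610.29864.
- Min, H., Vidal, R. (2025). Understanding incremental learning with closed-form solution to gradient flow on overparameterized matrix factorization. arXiv:2508.20344.
- Musco, C., Musco, C. (2015). Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*.
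- Simon, J. B., Knutins, M., Ziyin, L., Geisz, D., Fetterman, A. J., Albrecht, J. (2023). On the stepwise nature of self-supervised learning. *ICML*. arXiv:2303.15438.
- Stöger, D., Soltanolkotabi, M. (2021). Small random initialization is akin to spectral learning. *NeurIPS*.
- Yan, W.-Y., Helmke, U., Moore, J. B. (1994). Global analysis of Oja's flow for neural networks. *IEEE Trans. Neural Networks*.
- Zbontar, J., Jing, L., Misra, I., LeCun, Y., Deny, S. (2021). Barlow Twins: self-supervised learning via redundancy reduction. *ICML*.

## Appendix A. Basic estimates and proof of Theorem 2

In all appendices we absorb the factor 4 into time and work in the eigenbasis of $\Gamma$. We assume $L\ge c_0\ell$, so $K$ is large and $\alpha\le K^{-c_0}$. Constants in Appendices A and B are absolute. Note that (2) implies $d\le\kappa^2\le K^2$.

### A.1. Reduction to the positive modes

Let $G=I-C$ and $S=W\Gamma^2W^\top$. Then
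$$\dot We_j=\gamma_jGWe_j,\qquad \dot G=-SG-GS.$$
The second equation evolves $G$ by congruence, so $G\succ0$ at all times. Columns of $W$ with $\gamma_j\le0$ therefore never grow, and their total Frobenius norm is at most $\alpha$.

Let $X$ have columns $x_j=\sqrt{\gamma_j}\,We_j$ for $\gamma_j>0$, and write $X(0)=\alpha X_0$. In formulas involving $X$, the symbol $\Gamma$ means the positive block. Set $Q=X^\top X$ and $H=I-Q$. Then $G=I-XX^\top+N$ with $0\preceq N\preceq\alpha^2I$, and
$$\dot X=XH\Gamma+NX\Gamma,\qquad \|X\|\le2,\qquad -\alpha^2I\preceq H\preceq I. \tag{5}$$
We have $\|X_0\|_F\le1$, and the first $d$ columns of $X_0$ have least singular value at least $\kappa^{-3/2}$.

Put $\xi_j=\gamma_jt-L$ and $\xi=\operatorname{diag}(\xi_j)$. Since $\|G\|\le1+\alpha^2$,
$$\|x_j(t)\|\le2e^{\xi_j}\|X_0e_j\|\qquad(t\le K^2). \tag{6}$$

For $i\le d$, define $\Theta=((\Gamma+\gamma_iI)/(2\gamma_i))^{1/2}$ and $g=\Theta^{-1}He_i$. The diagonal entries of $\Theta$ lie in $[2^{-1/2},\kappa^{1/2}]$. Equation (5) gives $\dot H=-\Gamma QH-QH\Gamma+O(\alpha^2)$, so
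$$\dot g=-2\gamma_i\,\Theta Q\Theta\,g+O(\alpha^2). \tag{7}$$
Thus $\|g\|$ increases at rate at most $O(\alpha^2)$. Once $He_i$ is small it stays small, and by (5) column $i$ then barely moves.

### A.2. Comparison with the linear flow

Let $t_*=(L-4\ell)/\gamma_d$, so that $t_*\le K$.

**Lemma 6.** *Let $t\le t_*$, and let $D$ be positive diagonal with $\|D^{-1}-e^{-\xi(t)}\|\le1$. Then*
$$X_0D=X(t)(I+ED)\qquad\text{for some }E\text{ with }\|E\|\le K^7.$$

*Proof.* Let $\dot B=-H\Gamma B$ with $B(0)=\alpha^{-1}I$. Fix a unit vector $v$, and put $b=Bv$ and $c=e^\xi b$. Let $A=\{j:e^{\xi_j}\le K^{-4}\}$, and let $J$ be its complement. The set $J$ starts empty, grows with time, and contains only indices below $d$.

Suppose $\|c_A\|\le2$ up to the current time. By (6), $\|X_A\Gamma_Ab_A\|\le4$. Between changes of $J$,
$$\dot b_J=-H_{JJ}\Gamma_Jb_J+X_J^\top X_A\Gamma_Ab_A.$$
Hence $\beta=\|\Gamma_J^{1/2}b_J\|$ satisfies $\dot\beta\le\alpha^2\beta+8$. Each index entering $J$ raises $\beta$ by at most $2K^4$. It follows that $\beta\le5K^6$ and $\|X\Gamma b\|\le11K^6$.

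For $j\in A$ we have $\dot c_j=e^{\xi_j}x_j^\top X\Gamma b$. By (6),
$$|c_j(t)-v_j|\le22K^7e^{2\xi_j(t)}\|X_0e_j\|.$$
Thus $\|c_A-v_A\|\le22/K$. Since $\|c_A\|$ can only jump downward, the supposition holds up to $t_*$.

The last display also gives $\|(b-e^{-\xi}v)_A\|\le22K^3$. On $J$ we have $\|b_J\|\le5K^{13/2}$ and $\|(e^{-\xi}v)_J\|\le K^4$. Therefore $\|B-e^{-\xi}\|\le6K^{13/2}$.

Finally, $\frac d{dt}(XB)=NX\Gamma B$, so $XB=X_0+R$ with $\|R\|\le11K^7\alpha^2$. Put $\bar B=B(I+X_0^+R)^{-1}$, where $X_0^+$ is the pseudoinverse. Then $X\bar B=X_0$. Since $\|B\|\le2/\alpha$, we also have $\|\bar B-B\|\le1$. Take $E=\bar B-D^{-1}$. ∎

### A.3. Stability of the isotropic flow

The equation $X'=X-XX^\top X$ has the flow
$$\Phi_r(M)=e^r\big(I+(e^{2r}-1)MM^\top\big)^{-1/2}M.$$
This flow can amplify additive errors exponentially, but it amplifies multiplicative errors only linearly.

**Lemma 7.** *The map $\Phi_r$ is $e^r$-Lipschitz in Frobenius norm. If $X'=X-XX^\top X+XF+R$ and $\|X\|\le2$ on $[0,r]$, then*
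$$\|X(r)-\Phi_r(X(0))\|\le\int_0^r\big(16(1+r)\|F(\rho)\|+e^{r-\rho}\|R(\rho)\|_F\big)\,d\rho.$$

*Proof.* The map $M\mapsto MM^\top M$ is the gradient of the convex function $\frac14\operatorname{tr}[(M^\top M)^2]$. This gives the Lipschitz bound.

Differentiating $\Phi_{r-\rho}(X(\rho))$ gives the variation formula of Alekseev (1961):
$$X(r)-\Phi_r(X(0))=\int_0^r d\Phi_{r-\rho}(X(\rho))[XF+R]\,d\rho. \tag{8}$$
Along an unperturbed solution $\bar X$, the matrix $\bar XE$ solves the linearized equation whenever $E'=-(E+E^\top)\bar Q$, where $\bar Q=\bar X^\top\bar X$. The matrix $\Sigma=E+E^\top$ then obeys $\Sigma'=-\Sigma\bar Q-\bar Q\Sigma$, so its norm does not increase. The flow preserves $\|\bar X\|\le2$, and hence $\|\bar XE\|\le2(1+8r)\|E(0)\|$ on $[0,r]$. Insert this in (8). ∎

### A.4. Proof of Theorem 2

At time $t_*$, Lemma 6 with $D=e^\xi$ gives $X(e^{-\xi}+E)=X_0$. Restricting to the first $d$ columns yields
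$$\sigma_d(X)\ge\frac{\kappa^{-3/2}}{K^4+K^7}\ge K^{-9}.$$
So $\lambda=\lambda_{\min}(C)$ is at least $K^{-19}$ at $t_*$.

Let $\theta(t)=\int_0^t\|G\|=\int_0^t(1-\lambda)$. Then $\gamma_d\theta(t_*)\le L$, and
$$\|We_j\|\le\alpha e^{\max(\gamma_j,0)\theta}\|\tilde W_0e_j\|. \tag{9}$$
While $\gamma_d\theta\le3L/2$, the columns with $\gamma_j<\gamma_d/2$ have total Frobenius norm at most $\alpha^{1/4}$. Therefore
$$S-\tfrac{\gamma_d}2C=\sum_j\gamma_j\big(\gamma_j-\tfrac{\gamma_d}2\big)(We_j)(We_j)^\top\succeq-\tfrac{\gamma_d}2\alpha^{1/2}I.$$
Since $\dot C=SG+GS$, for almost every such $t\ge t_*$ we have
$$\dot\lambda\ge\gamma_d(1-\lambda)(\lambda-\alpha^{1/2})\ge\tfrac{\gamma_d}2\lambda(1-\lambda). \tag{10}$$
Here the first inequality keeps $\lambda\ge K^{-19}$, which justifies the second.

Thus $\frac d{dt}\log\lambda\ge\frac{\gamma_d}2\dot\theta$. As $\lambda<1$, integration gives $\gamma_d\theta\le L+38\ell<3L/2$. By continuity this bound and (10) hold for all $t\ge t_*$.

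Equation (9) now gives the bound on $\|W\Pi\|_F$. By (10), $(1-\lambda)/\lambda$ decays at rate at least $\gamma_d/2$. This gives the bound on $\|I-C\|$ and the convergence of $W$. ∎

We record one more consequence. If $t_1\ge t_*$ and $\|G(t_1)\|\le1/2$, then
$$\|G(t)\|\le2\|G(t_1)\|\,e^{-\gamma_d(t-t_1)/2}\qquad(t\ge t_1). \tag{11}$$

## Appendix B. Proof of Theorem 1

We show that only a narrow band of the spectrum moves appreciably at any time. Within that band $\Gamma$ is nearly a multiple of the identity, so Lemma 7 applies. We then show that the errors from different bands do not add up.

### B.1. Logarithmic time

Set
$$s=L\log(t/L),\qquad s_j=L\log(1/\gamma_j),\qquad \zeta_j=s-s_j,\qquad \Lambda=e^{\zeta/L}=t\Gamma/L.$$
Primes now denote derivatives in $s$, so $X'=XH\Lambda+NX\Lambda$.

Write $\operatorname{sat}(M)=(I+MM^\top)^{-1/2}M$. The power trajectory corresponds to
$$\hat X=\operatorname{sat}(Z),\qquad Z=X_0e^{\zeta}.$$
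It satisfies $\hat X'=\hat X\hat H$, where $\hat H=I-\hat X^\top\hat X=(I+Z^\top Z)^{-1}$.

Put
$$w=2000\,\ell^2,\qquad \varepsilon=w^3/L.$$
By hypothesis $\ell\varepsilon$ is smaller than any absolute constant we require. It suffices to prove $\sup_t\|X-\hat X\|=O(\varepsilon)$.

For $s\le s_d+w$ we have $t\le2K$ and $\|\Lambda\|\le2\kappa$. Since $\xi_j=L(e^{\zeta_j/L}-1)$, we have $\xi_j\ge\zeta_j$ always, and $\xi_j-\zeta_j\le100w^2/L\le1/2$ when $|\zeta_j|\le10w$. Let $\Pi_{\{\cdot\}}$ denote a coordinate projector. Then (6) gives
$$\|X\Pi_{\{\zeta_j\le-r\}}\|_F+\|Z\Pi_{\{\zeta_j\le-r\}}\|_F+\|\hat X\Pi_{\{\zeta_j\le-r\}}\|_F=O(e^{-r})\qquad(0\le r\le10w). \tag{12}$$

### B.2. Graph projectors

For $y>0$, the orthogonal projector onto the graph $\{(Mv/y,v)\}$ is
$$\mathcal P_y(M)=\begin{pmatrix}MM^\top(y^2+MM^\top)^{-1}&y(y^2+MM^\top)^{-1}M\\ yM^\top(y^2+MM^\top)^{-1}&T_y(M)\end{pmatrix},$$
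where $T_y(M)=y^2(y^2+M^\top M)^{-1}$. For two subspaces of equal dimension, the distance between their projectors is the largest distance from a unit vector of one subspace to the other subspace.

From now on, let $D_j=e^{\xi_j}$ if $\zeta_j\le0$, and $D_j=e^{\zeta_j}$ otherwise. Lemma 6 applies to this $D$ whenever $s\le s_d-w$. Moreover,
$$X_0D=Z(I+F_0)+R_0,\qquad\|F_0\|=O(w^2/L),\qquad\|R_0\|=O(e^{-10w}), \tag{13}$$
where $F_0$ accounts for the columns with $-10w\le\zeta_j\le0$, and $R_0$ for those with $\zeta_j<-10w$.

**Lemma 8.** *For any positive diagonal $\bar D$ with nonincreasing entries,*
$$\|\bar D\,T_y(X_0\bar D)\|\le K^2(y+\bar D_d). \tag{14}$$
*If $s\le s_d-w$, then*
$$\|\mathcal P_y(X)-\mathcal P_y(X_0D)\|=O\big(K^9(y+e^{-w})\big), \tag{15}$$
$$\|\mathcal P_y(X_0D)-\mathcal P_y(Z)\|=O\big(w^2/L+e^{-10w}/y\big). \tag{16}$$

*Proof.* Suppose $(X_0\bar Dv/y,v)$ has norm at most one. The coordinates of $\bar Dv$ beyond $d$ have norm at most $\bar D_d$. Inverting the first $d$ columns of $X_0$ gives
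$$\|\bar Dv\|\le\kappa^{3/2}(y+\bar D_d)+\bar D_d\le K^2(y+\bar D_d).$$
Apply this to the projection of a unit vector $(0,u)$ to obtain (14).

By Lemma 6, the vector $(X_0Dv/y,\,v+EDv)$ lies in the graph of $X/y$. Together with the last display and $D_d=O(e^{-w})$, this gives (15).

For (16), compare $(X_0Dv/y,v)$ with $(Z(I+F_0)v/y,\,(I+F_0)v)$. ∎

### B.3. Learned columns freeze

Call $i$ *early* if $s_i\le s_d-2w$. Early indices are below $d$, so there are at most $K^2$ of them. For early $i$, consider the statement
$$\|He_i\|\le K^{-25}\qquad\text{whenever }s\ge s_i+w\text{ and }t\le K^2. \tag{17}$$

**Lemma 9.** *Let $0\le r\le7w$ and $s+r\le s_d+w$. Suppose (17) holds for all $i$ with $s_i<s+r-10w$. Then*
$$\|X(s+r)-\Phi_r(X(s))\|=O(\varepsilon).$$

*Proof.* Apply Lemma 7 with
$$F=H(\Lambda-I)\Pi_{\{\zeta_j\ge-10w\}},\qquad R=(I-XX^\top)X(\Lambda-I)\Pi_{\{\zeta_j<-10w\}}+NX\Lambda.$$
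Columns with $|\zeta_j|\le10w$ contribute $O(w/L)$ to $\|F\|$. By (17), those with $\zeta_j>10w$ contribute $O(K^{-23})$. By (12), $\|R\|_F=O(e^{-10w})$. The total error is $O(w^3/L+e^{-3w})$. ∎

**Lemma 10.** *Statement (17) holds for every early $i$.*

*Proof.* We induct on $i$. On the interval $[s_i,s_i+w]$, Lemma 9 is available by induction, and (15) is available because $i$ is early. Let $g$ and $\Theta$ be as in (7). We show that $g$ contracts over each subinterval of length $r=33\ell$.

*Decoupling the earlier columns.* Let $\Pi=\Pi_{\{s_j\le s_i-w\}}$ and $\Pi^\perp=I-\Pi$. By induction, $Q\Pi=\Pi+O(K^{-24})$.

We also have $X\Theta\Pi^\perp=X\Pi^\perp+O(w/L)$. Indeed, $\Theta_j=1+O(w/L)$ when $|s_j-s_i|\le2w$, while the later columns have $\Theta_j\le1$ and are covered by (12). Since $\Lambda_i=1+O(w/L)$, it follows that
$$\Lambda_i\Theta Q\Theta=\Lambda_i\Theta^2\Pi+\Pi^\perp Q\Pi^\perp+O(w/L).$$

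Fix $[s,s+r]\subset[s_i,s_i+w]$ and let $\beta=\|g(s)\|+K^{-30}$. By (7), $\|g\|\le\beta$ on this subinterval. Let $\bar Q(\rho)=\Phi_\rho(X(s))^\top\Phi_\rho(X(s))$. Lemma 9 gives $Q(s+\rho)=\bar Q(\rho)+O(\varepsilon)$. So (7) becomes
$$(\Pi g)'=-2\Lambda_i\Theta^2\,\Pi g+O(\varepsilon\beta),\qquad(\Pi^\perp g)'=-2\bar Q\,\Pi^\perp g+O(\varepsilon\beta).$$

On the range of $\Pi$ we have $\Lambda_i\Theta^2\succeq I$. The homogeneous part of the second equation is contractive, and its solution operator over the subinterval is
$$\big(I+(e^{2r}-1)Q(s)\big)^{-1}=T_y(X(s)),\qquad y=(e^{2r}-1)^{-1/2}\le2K^{-33}.$$
Therefore
$$\|g(s+r)\|\le\|T_y(X(s))\Pi^\perp g(s)\|+O(e^{-2r}+r\varepsilon)\,\beta.$$

*Contraction.* Split $\Pi^\perp g(s)$ according to whether $\zeta_j\le-30\ell$. For those coordinates $H_{ji}=-x_j^\top x_i$, so by (12) their total norm is $O(K^{-30})$.

The other coordinates have $D_j\ge K^{-30}$. By (14) and (15), $T_y(X(s))$ has norm $O(K^{32}(y+e^{-w}))=O(1/K)$ on their span. Since $\ell\varepsilon$ is small, we conclude that
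$$\|g(s+r)\|\le\tfrac13\|g(s)\|+O(K^{-30}).$$

Initially $\|g\|\le2$, and $\lceil30\ell\rceil$ subintervals fit in length $w$. So $\|g(s_i+w)\|=O(K^{-30})$. By (7) this bound persists until $t=K^2$. Finally, $\|He_i\|\le\kappa^{1/2}\|g\|$. ∎

Lemma 9 now holds without its hypothesis (17). We also obtain the following fact.

**(F)** *Let $i$ be early. From $s=s_i+w$ until $t=K^2$, the column $x_i$ moves by at most $K^{-22}$. On $[s_i+w,\,s_d+w]$, we have $\|\hat He_i\|\le K^{-25}$, and $\hat Xe_i$ moves by at most $K^{-22}$.*

The first claim follows from (5) and (17). For the second, (14) with $\bar D=e^\zeta$ and $y=1$ gives
$$\|\hat He_i\|\le K^2(1+e^{\zeta_d})e^{-\zeta_i}\le2K^2e^{-w}.$$
Then integrate $\hat X'=\hat X\hat H$ over the interval, whose length is at most $s_d\le K$.

### B.4. Accuracy on one band

Let $\mathcal E=X-\hat X$.

**Lemma 11.** *For every real $a$ and every $s\le s_d+w$,*
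$$\|\mathcal E(s)\,\Pi_{\{a\le s_j<a+w\}}\|=O(\varepsilon).$$

*Proof.* For $s\le a-w$, use (12).

Suppose $a-w\le s\le a+4w$. Put $s_0=a-3w$ and $r=s-s_0$. Then $r\in[2w,7w]$ and $s_0\le s_d-w$. Comparing singular values shows that $\Phi_r(M)=\operatorname{sat}(e^rM)+O(e^{-2r})$. So Lemma 9 gives
$$\mathcal E(s)=\operatorname{sat}(e^rX(s_0))-\operatorname{sat}(e^rZ(s_0))+O(\varepsilon).$$
We estimate the difference with the identity
$$\operatorname{sat}(e^rM)=\frac2\pi\int_0^\infty(y^2+MM^\top)^{-1}M\,dz,\qquad y=\sqrt{z^2+e^{-2r}}.$$

On our band, $X(s_0)$ and $Z(s_0)$ have norm $O(e^{-3w})$ by (12). The range $z\ge e^{-w}$ thus contributes $O(e^{-2w})$.

For $z\le e^{-w}$ we have $e^{-7w}\le y\le2e^{-w}$. The integrand is $1/y$ times a block of $\mathcal P_y(M)$. By (15) and (16), the two integrands differ by $O(w^2/(Ly))$. Since $\int_0^{e^{-w}}dz/y\le1+r$, this range contributes $O(\varepsilon)$.

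Finally, if $s>a+4w$, every index in the band is early. Apply the previous case at time $a+4w$, followed by (F). ∎

### B.5. Combining the bands

Fix $s\le s_d+w$. Partition the indices into bands $\{nw\le s_j<(n+1)w\}$. Let $J$ be the union of the bands with $(n+1)w\le s-3w$. All indices in $J$ are early. A subscript $J$ selects columns.

Outside $J$, at most five bands meet $\{s_j\le s+w\}$, and the remaining columns are covered by (12). Hence $\|\mathcal E_{J^c}\|=O(\varepsilon)$.

*The error in one frozen column.* Fix $i\in J$, and put $\bar s=s_i+w$, so that $\bar s\le s_d-w$. Let $P$ project onto the left singular vectors of $Z(\bar s)$ with singular value at most $e^{-w}$.

For a unit vector $u$ in the range of $P$, (13) gives $\|(X_0D)^\top u\|=O(e^{-w})$ at time $\bar s$. The formula for $\mathcal P_y$ shows that
$$\frac{\|M^\top u\|}{\sqrt{y^2+\|M\|^2}}\le\|\mathcal P_y(M)(u,0)\|\le\frac{\|M^\top u\|}{y}.$$
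Applying (15) with $y=e^{-w/2}$, we get $\|PX(\bar s)\|=O(K^9e^{-w/2})$. Also $\|P\hat X(\bar s)\|\le e^{-w}$. By (F),
$$\|P\mathcal E(s)e_i\|=O(K^{-22}).$$

Since $Z(s)=e^{s-\bar s}Z(\bar s)$, the singular values of $Z(s)$ on the range of $I-P$ exceed $e^{s-s_i-2w}\ge e^w$. Write $\hat G=I-\hat X\hat X^\top=(I+ZZ^\top)^{-1}$. Then
$$\|\hat G(I-P)\|\le e^{-2w},\qquad\|(I-P)\hat X\,\Pi_{\{s_j\ge s_i+3w\}}\|\le e^{-(s-s_i-2w)}e^{s-s_i-3w}=e^{-w}.$$
Splitting $\mathcal Ee_i$ along $P$ and $I-P$ yields
$$\|\hat G\mathcal Ee_i\|+\|\Pi_{\{s_j\ge s_i+3w\}}\hat X^\top\mathcal Ee_i\|=O(K^{-22}). \tag{18}$$

*The error in all frozen columns.* Let $M=\hat X^\top\mathcal E_J$. Since $\mathcal E_J=\hat XM+\hat G\mathcal E_J$ and $|J|\le K^2$, equation (18) gives $\|\mathcal E_J\|\le\|M\|+O(K^{-21})$.

View $M$ as a block matrix indexed by bands. Every block has norm $O(\varepsilon)$ by Lemma 11. By (18), the blocks at least four places below the diagonal have total Frobenius norm $O(K^{-21})$. So the block diagonal of $M$ and its strictly lower part both have norm $O(\varepsilon)$.

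The strictly upper part lies in the square submatrix $M_0=\hat X_J^\top\mathcal E_J$. By (17) and (F),
$$M_0+M_0^\top+\mathcal E_J^\top\mathcal E_J=X_J^\top X_J-\hat X_J^\top\hat X_J,$$
and the right-hand side has Frobenius norm $O(K^{-24})$. Thus, up to $O(\varepsilon)$, the strictly upper part of $M$ equals that of $-\mathcal E_J^\top\mathcal E_J$.

Taking the strictly upper part of a matrix with $k\times k$ blocks multiplies its norm by at most $\lceil\log_2k\rceil$. This standard bound (cf. Kwapień and Pełczyński, 1970) follows by halving the index set: the off-diagonal rectangle has norm at most that of the matrix, and one recurses on the two diagonal squares. Here there are at most $K^2$ nonempty bands. Altogether,
$$\|\mathcal E(s)\|\le O(\varepsilon)+O(\ell)\,\|\mathcal E(s)\|^2\qquad(s\le s_d+w).$$
At $t=0$ we have $\|\mathcal E\|\le\alpha$. Since $\ell\varepsilon$ is small, continuity gives $\|\mathcal E\|=O(\varepsilon)$ up to $s=s_d+w$.

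### B.6. After the last step

Let $t_1\in[t_*,2K]$ correspond to $s=s_d+w$. There $\sigma_d(Z)\ge\kappa^{-3/2}e^w$, so the singular values of $\hat X$ are within $e^{-w}$ of one. Its singular vectors are fixed, so it moves by at most $e^{-w}$ afterwards. Also $\|G(t_1)\|=O(\varepsilon)$, so (11) applies.

Recall that $\dot X=GX\Gamma$. Indices that are not early have $\gamma_j\le2\gamma_d$. By (11), the submatrix of those columns moves by $O(\varepsilon)$ after $t_1$.

The early columns move by a total of $O(K^{-21})$ on $[t_1,K^2]$, by (F). After time $K^2$, (11) bounds their movement by $O(\kappa\varepsilon e^{-(K^2-2K)/(2\kappa)})=O(\varepsilon)$. This proves Theorem 1. ∎

## Appendix C. Proof of Theorem 3

Constants may now depend on $\Gamma$ and $\tilde W_0$, and $\tilde O$ also hides powers of $L$. Put $\nu=\alpha^\delta$. Let $X_k$ be the block of columns with eigenvalue $\mu_k$, and define $X_{<k}$, $X_{>k}$ and $X_{0,k}$ accordingly. The aligned solution has blocks
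$$X_k^*(t)=\Phi_{\mu_kt}(\alpha P_kX_{0,k})\quad(k\le q),\qquad X^*_{>q}=0.$$
By (2), $P_kX_{0,k}$ is injective for $k<q$, and $P_qX_{0,q}$ maps onto the range of $P_q$.

We prove by induction that, for $k<q$ and $t\le K^2$,
$$X_k=X_k^*+\tilde O(\nu),\qquad X_k^\top X_{>k}=\tilde O(\nu). \tag{19}$$
Fix $k\le q$ and assume (19) for the earlier blocks. Use the time variable $\rho=\mu_kt-L$, and write $\rho_+=\max(\rho,0)$. For $\rho\le\delta L/2$, equation (6) and $\mu_{k+1}\le(1-\delta)\mu_k$ give
$$\|X_{>k}\|\le2\nu e^{\rho_+}\le2\nu^{1/2}. \tag{20}$$

*Before the step.* For $\rho\le-\delta L$, both $X_k$ and $X_k^*$ are $O(\nu)$. At $\rho=-\delta L$, the induction hypothesis and (6) give $P_kX=\tilde O(\nu)$. Apply Lemma 6 with $D=e^\xi$, and multiply block $k$ by $P_k$. We find that, at this time,
$$P_kX_k=\nu P_kX_{0,k}+\tilde O(\nu^2)=X_k^*+\tilde O(\nu^2).$$

*During the step.* Let $-\delta L\le\rho\le\delta L/2$. If $k>1$, then $t\ge L/\mu_{k-1}$. So $X_{<k}^*$ has singular values bounded below, and its range is that of $I-P_k$. By (19), $X_{<k}^{*\top}X_k=\tilde O(\nu)$. Hence $(I-P_k)X_k=\tilde O(\nu)$, which is trivially true for $k=1$ as well.

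Put $Y=P_kX_k$. Then
$$\frac{dY}{d\rho}=Y-YX_k^\top X_k-P_kX_{<k}X_{<k}^\top X_k-P_k(X_{>k}X_{>k}^\top-N)X_k.$$
By (19) and (20), the right-hand side equals $Y-YY^\top Y+R$, where
$$\|R\|=\tilde O(\nu^2)+O(\nu\|X_k\|)=\tilde O\big(\nu\min(1,e^\rho)\big).$$

For $\rho\le0$, Lemma 7 gives $Y-X_k^*=\tilde O(\nu)$.

For $\rho\ge0$, regard both matrices as maps into the range of $P_k$. Then $X_k^*$ stays in a fixed compact set of full-rank matrices. Near this set, the derivative of $\Phi_r$ is bounded uniformly in $r\ge0$. Indeed,
$$\Phi_r(M)=M\big(e^{-2r}I+(1-e^{-2r})M^\top M\big)^{-1/2}$$
is smooth jointly in injective $M$ and $e^{-2r}\in[0,1]$, and the transposed formula covers surjective $M$. Formula (8) and a continuity argument now give $Y-X_k^*=\tilde O(\nu)$ on the rest of the interval.

We have shown that $X_k=X_k^*+\tilde O(\nu)$ for all $\rho\le\delta L/2$.

*After the step, for $k<q$.* Up to $\rho=\delta L/2$ we have
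$$GX_k=X_k(I-X_k^\top X_k)+\tilde O(\nu)=O(e^{-2\rho_+})+\tilde O(\nu).$$
For $i$ in block $k$ and $j$ in a later block,
$$\frac d{dt}\,x_j^\top x_i=(\gamma_i+\gamma_j)\,x_j^\top Gx_i.$$
By (20) the right-hand side is $\tilde O(\nu)$. Integrating from $t=0$ gives $X_k^\top X_{>k}=\tilde O(\nu)$.

At $\rho=\delta L/2$ we also have $I-X_k^\top X_k=\tilde O(\nu)$. Together with (19) for the earlier blocks, this gives $He_i=\tilde O(\nu)$ for every $i$ in block $k$. By (7) the bound persists until $t=K^2$. By (5), $X_k$ moves by only $\tilde O(\nu)$ during that time, and the same is true of $X_k^*$. This proves (19) for block $k$.

*After the last step.* For $k=q$, the estimates above give $G=\tilde O(\nu)$ at $\rho=\delta L/2$. By (11), $X$ moves by $\tilde O(\nu)$ afterwards, as does $X^*$. Theorem 2 bounds all columns of $W$ with eigenvalue below $\mu_q$ by $\tilde O(\nu)$ at all times. Dividing the remaining columns of $X$ by the fixed numbers $\sqrt{\gamma_j}$ completes the proof. ∎
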